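# A short convergence proof and a corrected rate for an inexact quasi-Newton method for constrained nonsmooth equations

Claude

*Autonomous unpublished manuscript*

We give a short proof of a corrected form of Śmietański's convergence theorem for an inexact quasi-Newton method for Lipschitz equations with a convex constraint. If the method does not break down, the level set is bounded and his condition on the merit function holds at the limit points, then the residuals tend to zero. If, in addition, the function is BD-regular and has a semismooth-type expansion at one limit point, then the whole sequence converges to a feasible solution. The original theorem also asserts a superlinear rate. That assertion is false for every forcing parameter $\theta\in(0,1)$. Under the same hypotheses, we prove that the rate is superlinear exactly when the relative linear residuals tend to zero.

**Keywords:** nonsmooth equation, inexact Newton method, backtracking, superlinear convergence, convex constraint

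*Mathematics Subject Classification:* 65H10

## 1 Introduction

Let $\Omega\subset R^n$ be closed and convex, and let $F:R^n\to R^n$ be Lipschitz continuous with constant $L$. We look for a point $x\in\Omega$ such that

$$F(x)=0. \tag{1}$$

An inexact Newton method computes a step $s^{(k)}$ at the iterate $x^{(k)}$ by solving $V_ks=-F(x^{(k)})$ approximately, where $V_k$ is the Jacobian or a substitute for it. For smooth $F$ and full steps, Dembo, Eisenstat and Steihaug showed in [2] that convergence to a regular solution is superlinear precisely when

$$\|V_ks^{(k)}+F(x^{(k)})\|=o\big(\|F(x^{(k)})\|\big). \tag{2}$$

Globalization was studied by Eisenstat and Walker in [4], and semismooth equations by Martínez and Qi in [9] and by Facchinei and Kanzow in [5]. Smooth constrained systems were treated by Kozakevich, Martínez and Santos in [7] and by Martínez in [8]. A later local analysis for constrained semismooth equations is due to de Oliveira and Ferreira [3].

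In [12] Śmietański proposed a backtracking method for (1) in which the relative linear residual is bounded by a fixed $\theta\in[0,1)$. His main result, Theorem 3 of [12], assumes a bounded level set and three conditions at a point $x^*$: BD-regularity and the Assumptions A and B recalled below. It concludes that all limit points solve (1) and that the iterates converge superlinearly to $x^*$.

**That theorem is false as printed**, and two corrections are needed.

* The rate can be merely linear, even for $F(x)=x$ (Example 1). The argument in [12] bounds a ratio of residuals by $\theta+o(1)$ and then concludes that the ratio tends to zero.
* The symbol $x^*$ denotes a solution in the notation of [12], but a specially selected limit point in the proof. It is not enough to impose the hypotheses at an arbitrary solution, or at an arbitrary limit point (Example 2).

We impose Assumption B at the limit points, and the other two conditions at just one of them. Theorem 2 then gives all the original conclusions other than the rate, and shows that the superlinear rate holds if and only if (2) does. Thus (2) is the weakest possible repair of the rate assertion.

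The only earlier proof we know for this method is the one in [12]. It distinguishes three cases according to the successful iterations, leaves one of them to the reader, and has to transfer limits from successful iterations to their predecessors. We look instead at a single number, the infimum of the step lengths that fail. If it is positive, the residual contracts by a fixed factor infinitely often. If it is zero, one inequality shows that the limiting residual vanishes. One local estimate then gives convergence of the whole sequence, and one identity gives the rate.

The tools themselves are classical. Passing to the limit in a failed Armijo test, and trapping the iterates near an isolated solution, are standard arguments (see [1, Section 1.2] and [4], and [6, 9] for nonsmooth line searches). The identity for the rate is the one underlying [2, 5, 9]. No convergence theorem from these works, and no lemma from [12], is used.

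We recall the definitions. The B-differential $\partial_BF(x)$ consists of all limits of Jacobians $JF(u_j)$, where $u_j\to x$ through points of differentiability. Its elements have norm at most $L$. Its graph is closed, being the closure of the graph of $JF$. The function $F$ is *BD-regular* at $x$ if $\partial_BF(x)$ contains no singular matrix. In that case there is $C>0$ such that

$$\|V^{-1}\|\le C\quad\text{for all } V\in\partial_BF(y)\text{ and all } y \text{ near } x \tag{3}$$

(Qi [11, Lemma 2.6]). Indeed, otherwise there are $y_j\to x$, $W_j\in\partial_BF(y_j)$ and unit vectors $v_j$ with $W_jv_j\to0$, and a limit point of $\{W_j\}$ is a singular element of $\partial_BF(x)$.

Section 2 contains the algorithm and the proof. Section 3 gives the two counterexamples, and Section 4 concludes.

**Notation.** The norm is Euclidean. We write

$$r_k=\|F(x^{(k)})\|,\qquad f(x)=\tfrac12\|F(x)\|^2,\qquad L_F=\{x\in\Omega:\|F(x)\|\le r_0\}.$$

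The relation $a_k=o(b_k)$ means that, for each $\varepsilon>0$, $\|a_k\|\le\varepsilon b_k$ for all large $k$. Convergence to $x^*$ is *superlinear* if $x^{(k+1)}-x^*=o(\|x^{(k)}-x^*\|)$.

## 2 The algorithm and its convergence

The following is Algorithm 2 of [12]. Equivalently, it is the model algorithm of that paper with the step conditions imposed in its Theorem 3.

**Algorithm 1. (Inexact quasi-Newton method)**
Fix $\theta\in[0,1)$, $\sigma\in(0,1)$, $0<\tau_1<\tau_2<1$ and $M>0$, and put $c=\sigma(1-\theta^2)/2$. Start from any $x^{(0)}\in R^n$ with $\alpha_0=1$. Iteration $k$ has three steps.

*Step 1.* Select $V_k\in\partial_BF(x^{(k)})$ and $s^{(k)}$ with $x^{(k)}+s^{(k)}\in\Omega$, $\|s^{(k)}\|\le M$ and

$$\|V_ks^{(k)}+F(x^{(k)})\|\le\theta r_k. \tag{4}$$

*Step 2.* Let $y^{(k)}=x^{(k)}+\alpha_ks^{(k)}$. Put $x^{(k+1)}=y^{(k)}$ if $\|F(y^{(k)})\|\le r_k$, and $x^{(k+1)}=x^{(k)}$ if not.

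*Step 3.* Call the iteration a *success* if

$$\|F(y^{(k)})\|\le(1-c\alpha_k)r_k, \tag{5}$$

and a *failure* if not. Take $\alpha_{k+1}=1$ after a success, and $\alpha_{k+1}\in[\tau_1\alpha_k,\tau_2\alpha_k]$ after a failure.

As in [12, Theorem 3], we consider infinite runs, so Step 1 is assumed to be always possible. The definitions show that $0<c<\min\{\frac12,1-\theta\}$, that $\{r_k\}$ is nonincreasing, and that

$$r_{k+1}\le(1-c\alpha_k)r_k\ \text{ at a success},\qquad r_{k+1}\ge(1-c\alpha_k)r_k\ \text{ at a failure}. \tag{6}$$

Since consecutive failures shrink the step length geometrically,

$$\textstyle\sum_k\alpha_k<\infty\quad\text{if there are only finitely many successes.} \tag{7}$$

If $x^{(0)}\in\Omega$, convexity keeps all iterates in $L_F$. The next lemma is needed only because infeasible starting points are allowed.

**Lemma 1** *If $L_F$ is bounded and $r_0>0$, then $\{x^{(k)}\}$ is bounded.*

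**Proof.** Write $x^{(k+1)}=x^{(k)}+t_ks^{(k)}$ with $t_k\in\{0,\alpha_k\}$. If $\sum t_k<\infty$, the claim follows from $\|s^{(k)}\|\le M$. Suppose that $\sum t_k=\infty$. By convexity, $d_k=\operatorname{dist}(x^{(k)},\Omega)$ satisfies $d_{k+1}\le(1-t_k)d_k$, so $d_k\to0$. By (7) there is a success, so $\lim r_k<r_0$. For large $k$ we thus have $r_k+Ld_k\le r_0$, and the projection of $x^{(k)}$ onto $\Omega$ lies in $L_F$. Hence $\operatorname{dist}(x^{(k)},L_F)\to0$. ■

The two remaining hypotheses come from [12].

**Assumption A** at $x$: as $y\to x$, uniformly in $V\in\partial_BF(y)$,

$$F(y)-F(x)-V(y-x)=o(\|y-x\|).$$

**Assumption B** at $x$: if $u_j\to x$, $W_j\in\partial_BF(u_j)$, $\{v_j\}$ converges and $0<\lambda_j\to0$, then

$$\lim_{j\to\infty}\frac{f(u_j+\lambda_jv_j)-f(u_j)}{\lambda_j}\le\lim_{j\to\infty}F(u_j)^TW_jv_j,$$

provided that both limits exist.

**Remark:** Semismooth functions satisfy A (see Pu and Tian [10]). Assumption B is condition (9) of [12], which derives from [9]. We require it only when both limits exist. Both assumptions hold at $x$ if $F$ is continuously differentiable near $x$.

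**Theorem 2** *Let $\{x^{(k)}\}$ be an infinite sequence produced by Algorithm 1. Suppose that $L_F$ is bounded and that B holds at every limit point of the sequence.*

*(a) Then $r_k\to0$, so $F$ vanishes at every limit point.*

*(b) If, in addition, $F$ is BD-regular and satisfies A at some limit point $x^*$, then $x^{(k)}\to x^*$ and $x^*\in\Omega$.*

*(c) Under the hypotheses of (b), the convergence is superlinear if and only if (2) holds. In particular, it is superlinear when $\theta=0$.*

**Proof.** (a) We may assume $r_0>0$. Let $r=\lim r_k$, and let $a$ be the infimum of $\alpha_k$ over all failures, with $a=1$ if there are none.

If $a>0$, then $\alpha_k\ge\tau_1a$ for every $k$. By (7) there are infinitely many successes. Each gives $r_{k+1}\le(1-c\tau_1a)r_k$, so $r=0$.

If $a=0$, take a sequence of failures along which $\alpha_k\to0$. At each of them,

$$\frac{f(x^{(k)}+\alpha_ks^{(k)})-f(x^{(k)})}{\alpha_k}\ge-c\,r_k^2,\qquad F(x^{(k)})^TV_ks^{(k)}\le-(1-\theta)r_k^2 .$$

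The first inequality follows by squaring the negation of (5). The second follows from (4) and the Cauchy–Schwarz inequality.

The vectors $x^{(k)}$ and $s^{(k)}$ are bounded, and so are both left-hand sides, because $F$ is Lipschitz. Pass to a subsequence along which all four converge. Assumption B gives $-cr^2\le-(1-\theta)r^2$. Since $c<1-\theta$, again $r=0$.

(b) Put $e_k=x^{(k)}-x^*$. By (a), $F(x^*)=0$. By (3) and A, there is $\delta>0$ such that $\|e_k\|\le\delta$ implies $\|V_k^{-1}\|\le C$ and $\|F(x^{(k)})-V_ke_k\|\le\|e_k\|/(2C)$. For such $k$ we have $\|e_k\|\le C\|V_ke_k\|\le Cr_k+\frac12\|e_k\|$, while (4) gives $\|V_ks^{(k)}\|\le2r_k$. Therefore

$$\|e_k\|\le2Cr_k,\qquad\|s^{(k)}\|\le2Cr_k,\qquad\text{and so}\quad\|e_{k+1}\|\le4Cr_k. \tag{8}$$

Since $x^*$ is a limit point, some $k$ satisfies both $\|e_k\|\le\delta$ and $4Cr_k\le\delta$. By (8) and the monotonicity of $\{r_k\}$, both inequalities pass from $k$ to $k+1$. Thus (8) holds for all large $k$. It follows that $x^{(k)}\to x^*$ and $x^*=\lim(x^{(k)}+s^{(k)})\in\Omega$.

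(c) If some $r_k$ is zero, then $e_k$ and the left-hand side of (2) eventually vanish, and both properties hold. So let $r_k>0$ for all $k$.

By (8) and $r_k\le L\|e_k\|$, the quantities $r_k$ and $\|e_k\|$ have the same order. Assumption A therefore gives

$$V_k(e_k+s^{(k)})=V_ks^{(k)}+F(x^{(k)})+o(r_k).$$

As $V_k$ and $V_k^{-1}$ are bounded for large $k$, condition (2) is equivalent to

$$e_k+s^{(k)}=o(\|e_k\|). \tag{9}$$

It now suffices to show that each of (9) and superlinear convergence forces all late iterations to succeed. For then $\alpha_k=1$ and $e_{k+1}=e_k+s^{(k)}$ for large $k$, and the two properties coincide.

Superlinear convergence gives $r_{k+1}=o(r_k)$. By (6), a failure gives $r_{k+1}\ge r_k/2$. So there are no late failures.

If (9) holds, then $\|F(x^{(k)}+s^{(k)})\|\le L\|e_k+s^{(k)}\|=o(r_k)$. Hence every late iteration with $\alpha_k=1$ succeeds, and one late success is followed only by successes. Such a success exists. Indeed, if all iterations $k\ge m$ failed, then (6) and (7) would give $\lim r_k\ge r_m\prod_{k\ge m}(1-c\alpha_k)>0$, contrary to (a). ■

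**Remarks:** (i) Assumption B is used only when $a=0$, and then at a single point. Any limit of $x^{(k)}$ along failures with $\alpha_k\to0$ will do. The point $x^*$ selected in the proof in [12] is of this kind, so our argument also covers the reading in which the hypotheses are imposed only there.

(ii) Parts (b) and (c) use B and the boundedness of $L_F$ only through $r_k\to0$. If some limit point is already known to be a zero of $F$, then $r_k\to0$ by monotonicity, and these two hypotheses can be dropped.

## 3 Examples

In both examples $n=1$ and $\Omega=R$.

**Example 1.** *The rate can be linear for every $\theta\in(0,1)$.* Take $F(x)=x$, $x^{(0)}=1$, $M=1$ and $s^{(k)}=-(1-\theta)x^{(k)}$. The level set is bounded, and BD-regularity, A and B hold everywhere. Condition (4) holds with equality. Every iteration succeeds with $\alpha_k=1$, because $\theta<1-c$. Hence $x^{(k)}=\theta^k$, which converges only linearly. This contradicts Theorem 3 of [12] however $x^*$ is interpreted.

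**Example 2.** *It is not enough to assume B at all solutions and at some limit point.* Let $F$ be the continuous even function with

$$F(x)=1+|x|\ \text{ for } |x|\le\tfrac14,\qquad F(\tfrac12)=-1,\qquad F(x)=\tfrac12(1+|x|)\ \text{ for } |x|\ge\tfrac34,$$

which is affine on $[\frac14,\frac12]$ and on $[\frac12,\frac34]$. It has finitely many affine pieces, all with nonzero slope. So it is Lipschitz, and BD-regularity and A hold everywhere. Its level sets are bounded. Assumption B holds away from the breakpoints, in particular at $\pm1$ and at the four zeros of $F$.

Take $\theta=\sigma=\tau_2=\frac12$, $\tau_1=\frac14$ and $M=3$, so that $c=\frac3{16}$. Halve the step length after each failure. Suppose that the current iterate is $t=\frac23\,2^{-m}$, with an integer $m\ge2$, and that the step length is $1$. The algorithm can then proceed as in Table 1, whose third row is empty when $m=2$.

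Table 1. One cycle of iterations in Example 2.

| $x^{(k)}$ | $\alpha_k$ | $s^{(k)}$ | $y^{(k)}$ | $F(y^{(k)})$ | outcome |
|---|---|---|---|---|---|
| $t$ | $1$ | $-(1+3t)$ | $-1-2t$ | $1+t$ | failure, moves |
| $-1-2t$ | $1/2$ | $2(1+3t)$ | $t$ | $1+t$ | failure, moves |
| $t$ | $2^{-j}$, $2\le j<m$ | $-1$ | in $[-\frac14,-2t]$ | $\ge1+2t$ | failure, stays |
| $t$ | $2^{-m}=3t/2$ | $-1$ | $-t/2$ | $1+t/2$ | success |

In every row $r_k=1+t$. Since $t\le\frac16$, we have $|s^{(k)}|\le3$, and the left-hand side of (4) is at most $2t\le\theta r_k$. The last row is a success because $c\alpha_kr_k\le\frac{21}{64}t<\frac t2$.

The cycle ends at $-t/2$ with step length $1$. Since $F$ is even, it can be repeated with the signs reversed and $m+1$ in place of $m$. Starting from $x^{(0)}=\frac16$, we obtain an infinite run whose limit points are $0$, $1$ and $-1$, and $F=1$ at all three.

## 4 Conclusions

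With a bounded level set and Assumption B at the limit points, an examination of the failed iterations shows that the residuals of an infinite run tend to zero. BD-regularity and Assumption A at one limit point then give convergence to a feasible solution. A fixed $\theta>0$ does not ensure the superlinear rate claimed in [12]. Under these hypotheses that rate is equivalent to (2), which can be enforced by replacing $\theta$ in (4) with forcing terms $\theta_k\le\theta$ that tend to zero, whenever such steps exist.
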